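# Self-training with constant-accuracy fits fast-forwards the Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural samplers learn an unnormalized distribution by repeatedly fitting a generative model to its own corrected outputs. The existing convergence theory for training with Gibbs labels requires fits that are exact, or uniformly accurate over all contexts. We assume only that each fit, with probability 1/2, comes within total variation 1/3 of its own training distribution. Under this assumption, and for every target on a finite product space, a new fixed-point scheme with polynomial buffers reproduces the law of a Gibbs run in $\widetilde O(\sqrt{t\Lambda}+\Lambda)$ rounds. The run has a random length that is at least $t$ with high probability, and $2^\Lambda$ is a known bound on the density of the initial law relative to the target. If the run covers the target, even with wrong mode weights, reweighting recovers the target and its normalizing constant. Without the assumption, the scheme may abort but is unlikely to return a wrong answer. The number of rounds is optimal up to logarithmic factors when $2\log_2t\le\Lambda\le t$, and parallel queries alone cannot achieve it. The saving is in sequential rounds, not in total work.

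## 1 Introduction

Many problems in statistical physics and inference require samples from a discrete distribution known only up to a constant. Let $\mathcal X=\mathcal A^D$ be the configurations of $D$ sites over a finite alphabet. We can evaluate a function $\tilde p\ge0$, and we want to sample

$$\pi(x)=\frac{\tilde p(x)}{Z},\qquad Z=\sum_{x\in\mathcal X}\tilde p(x).\tag{1}$$

The Gibbs sampler redraws one site at a time from its conditional law. It explores diffusively, and across high barriers it corrects mode weights very slowly.

He et al. (2026) use the same conditional laws, which they call *Gibbs labels*, to train a masked diffusion model on its own importance-weighted samples. Their method, DIG-IN, keeps both modes of the ordered Ising model, while two baselines lose a mode at effective sample sizes above 0.98. They prove convergence of a population iteration for a fixed reveal order, and for general orders under nearly full importance weighting. Their analysis permits fitting errors only if these are bounded uniformly over the exponentially many contexts.

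Training on a finite buffer, however, controls errors only on average over the current samples. Errors of this kind can delete the rare configurations from which a mode would later grow. Two basic questions therefore remain. Can self-training be guaranteed to keep its modes under such errors? And how much can it gain over the Markov chain whose local information it uses?

We answer both with *capped fixed-point training*. It uses the same resources as DIG-IN, namely model samples, model likelihoods and Gibbs labels, but a different update. Our results are the following.

- *i)* If the learner has constant accuracy on its training distributions, then $\widetilde O(\sqrt{t\Lambda}+\Lambda)$ rounds reproduce, to any accuracy, a Gibbs run whose random length is at least $t$ with high probability (Theorem 3.3). No mixing, positivity or structural assumption on the target is needed.
- *ii)* The scheme tests its own fits. For an arbitrary learner, with high probability it either aborts or matches the Gibbs run, so it cannot silently drop a mode that the run finds.
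- *iii)* Under the same learner assumption, sampling $\pi$ requires only that the Gibbs run *cover* $\pi$, not that it mix (Corollary 3.4).
- *iv)* For $2\log_2t\le\Lambda\le t$, every algorithm needs $\Omega(\sqrt{t\Lambda})$ rounds in the worst case, even on targets where a histogram is an accurate learner. Without an accurate learner, nearly $t$ rounds can be necessary (Theorem 5.1).

For a lattice model with bounded energy per site and a uniform start, $\Lambda=O(D)$. Given an accurate learner, $\tau$ sweeps, or $D\tau$ sequential updates, are then replaced by $\widetilde O(D\sqrt\tau)$ rounds.

## 2 Background: Gibbs labels and learners

Measures are row vectors. Inequalities, minima and the parts $y_\pm=\max(\pm y,0)$ are taken pointwise. We write $\mathrm{clip}(y,w)=\min(y_+,w)$ and $\mathrm{TV}(q,r)=\frac12\|q-r\|_1$. The support of $\tilde p$ is $\Omega$, and $x^{d\leftarrow c}$ is $x$ with symbol $c$ at site $d$.

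**Gibbs labels.** For $x\in\Omega$, the label at site $d$ is the law $h^d(c\mid x^{-d})\propto\tilde p(x^{d\leftarrow c})$. The Gibbs kernel $P$ redraws a uniformly chosen site from its label. Outside $\Omega$, we let $P$ stay in place. For every signed measure $u$ and every $x\in\Omega$,

$$(uP)(x)=\frac1D\sum_{d=1}^D h^d(x^d\mid x^{-d})\sum_{c:\,x^{d\leftarrow c}\in\Omega}u(x^{d\leftarrow c}).\tag{2}$$

A *label query* at $x$ returns $\tilde p(x)$ and, if $x\in\Omega$, all values $\tilde p(x^{d\leftarrow c})$. The *depth* of an algorithm is its number of successive batches of queries.

**Models.** A *model* is a probability law that we can sample and evaluate without querying the target. A masked diffusion model with a chosen reveal order is an example. We start from a model $\mu$, and we assume that $\tilde p$ is scaled so that

$$\mu\le\tilde p,\qquad Z\le2^\Lambda\tag{3}$$

for a known $\Lambda\ge1$. If $\mu$ is uniform and the energy $-\ln\tilde p$ lies in a known interval of length $\Delta\ge1$, one can take $\Lambda=\Delta/\ln2$.

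**Learners.** A *learner* receives $n$ independent samples from a training law $r$ and returns a model $q$. A *round* consists of parallel learner calls and a constant number of query batches.

**Assumption 2.1 (Constant accuracy).** At each call made by the algorithm, conditionally on the past, $\mathrm{TV}(q,r)\le1/3$ with probability at least $1/2$.

For a masked model trained with the any-order cross-entropy (Hoogeboom et al., 2022), the excess population loss is $\mathbb E_\sigma\mathrm{KL}(r\,\|\,q(\cdot\mid\sigma))$, where $\sigma$ is a uniform order. Draw $\sigma$ once per call. By the inequalities of Markov and Pinsker, an expected excess loss of $1/9$ nat implies Assumption 2.1.

The assumption also holds if each training law is within total variation $1/10$ of a known finite class $\mathcal Q$ of models. The minimum-distance estimator then needs $n=O(\log|\mathcal Q|)$ samples (Devroye & Lugosi, 2001).

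## 3 Capped fixed-point training

Momentum accelerates linear iterations of $P$, but it is stable in the norm $(\sum_xu(x)^2/\pi(x))^{1/2}$. In that norm, both the initial law and the learner's errors can be exponentially large. We therefore split a Gibbs run into pieces on which the density relative to $\tilde p$ is capped (Section 3.1). We then show how to learn each iterate from coarse fits (Section 3.2) and assemble the pieces (Section 3.3). Section 3.4 corrects the mode weights.

### 3.1 From a Gibbs run to a capped fixed point

For $a\in(0,1/2]$, define

$$R=a\sum_{k\ge0}(1-a)^kP^k,\qquad L=I-(1-a)P,\qquad\text{so that }LR=aI.$$

The kernel $R$ runs the Gibbs sampler for a geometric number of updates. Fix a *cap* $w$, which is a positive multiple of $\tilde p$. The next result splits a measure into a part that has completed this run and a part that has spread out below the cap.

**Proposition 3.1 (Capped splitting).** *Let $b\ge1$, $\kappa=b/a$ and $0\le\nu\le(b+1)w$. The equation*

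$$u_*=\big[(1-a)u_*P+\nu-w\big]_+$$

*has a solution in $\mathcal C=\{u:0\le u\le\kappa w\}$. Put $\rho_*=\min\{(1-a)u_*P+\nu,\ w\}$. Then $\rho_*=w$ wherever $u_*>0$, and*

$$\nu=u_*L+\rho_*,\qquad \nu R=au_*+\rho_*R.\tag{4}$$

*Proof.* The right side of the fixed-point equation is an $\ell^1$ contraction in $u_*$. It preserves $\mathcal C$, because $wP=w$ and $(1-a)\kappa+b=\kappa$. This gives a solution. The identity $[s-w]_++\min(s,w)=s$ gives the first equation in (4), and multiplying by $R$ gives the second. If $u_*(x)>0$, the minimum defining $\rho_*(x)$ equals $w(x)$. ∎

We approximate $u_*$ by a projected iteration with momentum, and we relearn each iterate. Starting from $u_{-1}=u_0=0$, for $0\le k<K$ set

$$\begin{aligned}
v_k&=u_k+\tfrac{1-\sqrt a}{1+\sqrt a}\,(u_k-u_{k-1}),\\
z_{k+1}&=\mathrm{clip}\big((1-a)v_kP+\nu-w,\ \kappa w\big),\\
u_{k+1}&=\mathrm{clip}\big(\mathrm{Fit}(z_{k+1}),\ \kappa w\big).
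\end{aligned}\tag{5}$$

The routine Fit, described next, approximates its argument by a signed mixture of models. The outputs are

$$\phi=au_K,\qquad \psi=\mathrm{clip}\Big(\mathrm{Fit}\big(\min\{(1-a)u_KP+\nu,\ w\}\big),\ w\Big).\tag{6}$$

We call this procedure $\mathrm{Cell}(\nu,w,b)$. By construction, $0\le\phi\le bw$ and $0\le\psi\le w$.

### 3.2 From coarse fits to accurate fits

The *envelope* of a signed mixture $y=\sum_s\lambda_sq_s$ is $\bar y=\sum_s|\lambda_s|q_s$. A clipped mixture keeps its envelope, and envelopes are added and scaled along with their measures. The model $\mu$ is its own envelope.

Each argument $z$ of Fit in (5) and (6) satisfies

$$0\le z\le\bar z:=2\bar u_kP+\bar\nu,$$

with $k=K$ in (6). We sample from the law proportional to $\bar z$ by drawing from a stored model and making at most one Gibbs update. By (2), one more label query evaluates $z$ and $\bar z$ at the sampled point. No earlier iterate has to be recomputed.

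Because $z$ can be evaluated, we can train on the residual of a fit and test whether it improved. The routine keeps a signed mixture $y$, initially zero, and uses the weights

$$\omega_\pm=\frac{(z-y)_\pm}{\bar z+\bar y}\in[0,1].$$

To *measure* $y$, draw $B$ points from the law proportional to $\bar z+\bar y$. Let $\lambda_\pm$ be $\|\bar z+\bar y\|_1$ times the sample mean of $\omega_\pm$, and let $e=\lambda_++\lambda_-$. Thus $e$ estimates $\|z-y\|_1$.

> **Fit$(z)$**, with tolerance $\xi$ and budget $S$. If $\bar z=0$, return $0$. Otherwise measure $y=0$. While $e>\xi/2$, repeat the following at most $S$ times.
> 1. Choose the sign $\varsigma\in\{+,-\}$ with the larger $\lambda_\varsigma$.
> 2. Draw $B$ fresh points as above, and keep each with probability $\omega_\varsigma$. Train a model $q$ on the first $n$ survivors. Abort if there are fewer than $n$.
> 3. Measure $y+\varsigma\lambda_\varsigma q$. Adopt it, with its measurements, if its value of $e$ is at most $0.9$ times the current one.
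>
> Return $y$ if $e\le\xi/2$, and abort otherwise.

**Lemma 3.2 (Checked fitting).** *Let $H\ge4$ and $\xi,\varepsilon'\in(0,1/2]$. Suppose $\|z\|_1\le29H$ and $\|\bar z\|_1\le300H^2$. For a sufficiently large absolute constant $C$, take*

$$S=\big\lceil40\ln(60H/\xi)+8\ln(1/\varepsilon')\big\rceil,\qquad B=\big\lceil CH^4\xi^{-2}\big(n+\ln(S/\varepsilon')\big)\big\rceil .$$

*For any learner, with probability at least $1-\varepsilon'$, Fit either aborts or returns $y$ with*

$$\|y-z\|_1\le\xi,\qquad\|\bar y\|_1\le10\|z\|_1+1.\tag{7}$$

*Under Assumption 2.1, it returns such a $y$ with probability at least $1-2\varepsilon'$.*

The proof is in Appendix A.1.

### 3.3 From one fixed point to a long run

We arrange the cells in a grid. One index counts completed geometric runs, and the other counts how often the cap has been halved. Every cell advances its mass in one of these two directions. Mass that reaches a low enough cap is negligible. Different modes may take different routes through the grid, and all routes are processed together.

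> **Algorithm 1: Capped fixed-point training.**
>
> **Input:** $\tilde p,\mu,\Lambda$ satisfying (3), an integer $t\ge1$, and $\varepsilon\in(0,1/2]$.
> 1. Set $m=\lceil\Lambda+6\ln(1/\varepsilon)\rceil$, $a=m/(2(t+m))$ and $w_j=2^{-j-1}\tilde p$.
> 2. For $0\le i<m$ and $0\le j<2m$, compute
> $$(\phi_{i,j},\psi_{i,j})=\mathrm{Cell}(\nu_{i,j},\,w_j,\,i+1).$$
> Here $\nu_{0,0}=\mu$, and otherwise $\nu_{i,j}=\phi_{i-1,j}+\psi_{i,j-1}$. Terms with a negative index are zero. Cells with the same value of $i+j$ run in parallel.
>
> **Return:** $y=\mathrm{Fit}\big(\sum_j\phi_{m-1,j}\big)$, using $\bar z=\sum_j\bar\phi_{m-1,j}$.

The remaining parameters are fixed in (8) below.

**Theorem 3.3 (Fast-forwarding by self-training).** *Let $\tilde p$ be any target on $\mathcal A^D$, and let $\mu,\Lambda$ satisfy (3). Then $\mu R^m$ is the law of the Gibbs sampler after an independent random number $T$ of updates, where $\mathbb ET=2t+m$ and $\mathbb P(T<t)\le\varepsilon$. Moreover:*

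*(i) Algorithm 1 uses*

$$O\Big(\sqrt{m(t+m)}\,\log^2\frac{t+m}{\varepsilon}\Big)$$

*rounds, $\mathrm{poly}(t,\Lambda,1/\varepsilon)$ learner calls, and $n\cdot\mathrm{poly}(t,\Lambda,1/\varepsilon)$ label queries.*

*(ii) For any learner, with probability at least $1-\varepsilon$, it either aborts or returns $y$ with*

$$\|y_+-\mu R^m\|_1\le\varepsilon,\qquad\|\bar y\|_1\le21 .$$

*(iii) Under Assumption 2.1, it returns such a $y$ with probability at least $1-\varepsilon$.*

The proof is in Appendices A.2–A.4. The trained sampler is $\hat q=y_+/\|y_+\|_1$, which satisfies $\mathrm{TV}(\hat q,\mu R^m)\le\varepsilon$. Rejection from $\bar y$ samples it with at most 42 proposals on average and no further queries.

### 3.4 Beyond the Gibbs run: mode weights and free energies

Unlike the Gibbs run, the trained sampler has a computable density, so it can be reweighted. For $M\ge1$, define the *uncovered mass* of a law $q$ as

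$$\delta_M(q)=\sum_x\big(\pi(x)-Mq(x)\big)_+ .$$

For $M=1$ this is the total variation distance to $\pi$. It vanishes if $q$ is correct within each mode and underweights no mode by more than a factor $M$.

**Corollary 3.4 (Covering suffices).** *Suppose $\delta_M(\mu P^t)\le\delta$. Let $y$ satisfy the bounds in Theorem 3.3(ii) for a run with accuracy $\varepsilon/(20M)$. Draw $\lceil4M/\varepsilon^2\rceil$ points from $\hat q$, and weight them by $\tilde p/y_+$. A point resampled with these weights has a law within total variation $\delta+\varepsilon$ of $\pi$. The mean weight $\widehat Z$ satisfies $\mathbb E|\widehat Z/Z-1|\le2\delta+\varepsilon$.*

The proof is in Appendix A.5. As a special case, suppose $P$ has relaxation time $t_{\rm rel}$ on $\Omega$. Then $\mathrm{TV}(\mu P^t,\pi)\le2^{\Lambda/2}e^{-t/t_{\rm rel}}$, so under Assumption 2.1 we sample $\pi$ in $\widetilde O(\Lambda\sqrt{t_{\rm rel}})$ rounds.

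## 4 Related work

**Self-trained samplers.** The closest work is He et al. (2026), from which we take the setting and the use of Gibbs labels. Importance-weighted masked samplers were developed by Zhu et al. (2025) and Guo et al. (2026). Gabrié et al. (2022), Carter et al. (2026) and Nguyen et al. (2026) combine learned samplers with MCMC corrections. Guarantees for multimodal sampling without a learned sampler use mixture decompositions or higher-order spectral gaps (Koehler et al., 2024; Lee & Santana-Gijzen, 2024). We know of no earlier square-root guarantee for self-training under errors measured on the training distribution.

**Square-root speed-ups.** The scale $\sqrt{t\Lambda}$ is that of the bound of Carne (1985) and Varopoulos (1985) on how far a reversible chain travels. Lifted chains (Chen et al., 1999) and quantum walks (Szegedy, 2004) give quadratic gains in other models. Quantum fast-forwarding (Apers & Sarlette, 2019) pays the inverse $\ell^2$ norm of the evolved vector, which can be exponential in $\Lambda$. Zhou et al. (2025) apply momentum to probability vectors on discrete spaces.

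**Ingredients.** The splitting (4) is the push identity for personalized PageRank (Andersen et al., 2006). Its fixed point is an obstacle problem, as in the divisible sandpile (Levine & Peres, 2009) and $\ell^1$-regularized PageRank (Fountoulakis et al., 2019). Martínez-Rubio et al. (2023) accelerate the latter with explicitly stored vectors. The momentum analysis is Nesterov's, in the form given by Beck (2017), and fitting residuals is the idea of boosting (Friedman, 2001). Our additions are the stability of this iteration under total-variation errors, independently of the number of states, and the grid of caps that handles an exponentially poor start.

## 5 Lower bounds

Any training scheme whose learner sees the target only through finitely many queries is a query algorithm. The next theorem applies to all randomized query algorithms, with unlimited computation between batches.

Say that an algorithm *misses the run* on a target if there is a set $G$ such that $\pi(G)\ge2/5$ and $\mu P^s(G)\ge2/5$ for all $s\ge t$, while the algorithm outputs a point of $G$ with probability at most $1/10$.

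**Theorem 5.1 (Optimality, and necessity of learning).** *Let $t\ge10^5$ and $Q\ge1$. Each part below holds for a family of targets with two sites, an alphabet of size $\mathrm{poly}(t,Q)$, and a point mass $\mu$ satisfying (3).*

*(i) Let $2\log_2t\le\Lambda\le t$. Every algorithm with $Q$ label queries and depth at most $\sqrt{t\Lambda}/70$ misses the run on some member of the family. On every member, $\mathrm{TV}(\mu P^t,\pi)\le1/10$, and the histogram of $n=9t$ samples satisfies Assumption 2.1.*

*(ii) There is a family with $\Lambda=O(\log(tQ))$ such that every algorithm with $Q$ label queries and depth at most $t/(800\ln(240Q))$ misses the run on some member.*

The proof is in Appendix B. For constant $\varepsilon$, part (i) matches Theorem 3.3 up to a factor $O(\log^2t)$. Part (ii) shows that large buffers alone cannot produce the speed-up. In particular, Assumption 2.1 cannot simply be removed.

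The Gibbs moves are also needed, since reweighting alone has no guarantee under this error model.

**Proposition 5.2 (Reweighting alone can stall).** *Let $\mu$ be uniform on $\{0,1\}^D$, and let $\pi=\mathrm{Bernoulli}(3/4)^{\otimes D}$. Suppose every training law is at most $M$ times a mixture of $\mu$ and earlier models, where $M<e^{D/32}$. There are fits with total variation error at most $Me^{-D/32}$ for which every model, in every round, is at distance at least $1-e^{-D/32}$ from $\pi$.*

*Proof.* Let $A=\{x:\sum_dx^d\le5D/8\}$. By Hoeffding's inequality, $\mu(A^c)$ and $\pi(A)$ are at most $e^{-D/32}$. Answer each training law $r$ with $r(\cdot\mid A)$. Inductively, all models are supported on $A$, and the error is $r(A^c)\le M\mu(A^c)$. ∎

The hypothesis holds for the law of a point resampled, with arbitrary weights, from a buffer of $M$ model samples.

## 6 Conclusion

Given a learner with constant accuracy on its own training distributions, self-training reproduces a long Gibbs run in $\widetilde O(\sqrt{t\Lambda}+\Lambda)$ rounds on every target. It keeps the modes that the run finds, and it corrects their weights when the run covers the target. The lower bounds show that this rate is essentially optimal and that it depends on learning.

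**Limitations and future work.** The theorem concerns Algorithm 1, not the DIG-IN update itself. The labels enter our proposals and weights rather than the loss. Assumption 2.1 must hold for residual distributions, which may be harder to learn than the target, and we do not verify it for any neural architecture. The buffer sizes are large polynomials, so the total work exceeds that of one Gibbs run. The instances in Theorem 5.1 have large alphabets, and structured lattice models may admit fewer rounds. Finally, we give no guarantee for modes that the Gibbs run never reaches.

## A Convergence of capped fixed-point training

Algorithm 1 uses the parameters

$$\begin{gathered}
H=2(t+m),\qquad \eta=\frac{\varepsilon}{8m^2},\qquad \xi=\frac{\eta^2}{600H^3},\\
K=\Big\lceil a^{-1/2}\ln\frac{400H^2}{\eta^2}\Big\rceil,\qquad \varepsilon'=\frac{\varepsilon}{2n_F},
\end{gathered}\tag{8}$$

where $n_F=2m^2(K+1)+1$ is the number of calls to Fit. The values of $S$ and $B$ are those of Lemma 3.2. Note that $H\ge\max(4,2m)$. Every cell has $1\le b\le m$, so

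$$1/a\le\kappa\le m/a=H.$$

### A.1 Checked fitting: proof of Lemma 3.2

Put $\tau=\xi/1000$. Call a measurement *bad* if either $\lambda_\pm$ differs from $\|(z-y)_\pm\|_1$ by more than $\tau$. Call a training buffer *bad* if it has fewer than $n$ survivors.

**Bad events are rare.** Consider the execution up to the first bad event. The initial value of $e$ is $e_0\le\|z\|_1+\tau\le30H$. Each adopted value is at most $0.9$ times the previous one, and each new coefficient is at most the current value of $e$. Every current or proposed mixture therefore satisfies

$$\|\bar y\|_1\le10e_0\le10\|z\|_1+1\le300H,\qquad \|\bar z+\bar y\|_1\le W:=600H^2 .$$

By Hoeffding's inequality, the next measurement is bad with probability at most $4\exp(-2B\tau^2/W^2)$.

Step 2 runs only when $\lambda_\varsigma>\xi/4$. Each point then survives with probability at least $(\xi/4-\tau)/W\ge\xi/(5W)$, and a Chernoff bound controls the number of survivors. For large $C$, each of the at most $2S+1$ measurements and buffers is bad with conditional probability at most $\varepsilon'/(2S+1)$.

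If none is bad, a returned mixture has $\|z-y\|_1\le\xi/2+2\tau\le\xi$. This proves the first claim.

**Accurate calls make progress.** Given that there are at least $n$ survivors, the first $n$ are independent draws from $r\propto(z-y)_\varsigma$. Suppose $\|q-r\|_1\le2/3$ and no bad event occurs. The proposed mixture $y'$ satisfies

$$\|z-y'\|_1\le\|(z-y)_{-\varsigma}\|_1+\tfrac23\|(z-y)_\varsigma\|_1+\tau\le\tfrac56e+3\tau .$$

Its measured error is at most $\frac56e+5\tau$. Since $e>500\tau$, this is less than $0.9e$, and $y'$ is adopted.

Hence Fit returns once $10\ln(60H/\xi)$ calls have been accurate, and this number is at most $S/4$. Count calls that are never made as accurate. Under Assumption 2.1, the Azuma–Hoeffding inequality shows that fewer than $S/4$ of the $S$ calls are accurate with probability at most $e^{-S/8}\le\varepsilon'$. ∎

### A.2 The objective gap controls the error in total variation

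Fix a cell whose input satisfies $0\le\nu\le(b+1)w$ and $\|\nu\|_1\le2$. On signed measures supported in $\Omega$, use the inner product

$$\langle u,v\rangle=\sum_{x\in\Omega}\frac{u(x)v(x)}{w(x)},$$

with norm $\|\cdot\|$. Each single-site update is an orthogonal projection in this space. Thus $L$ is self-adjoint with spectrum in $[a,1]$. Define

$$F(u)=\tfrac12\langle u,uL\rangle+\langle w-\nu,u\rangle .$$

Taking total masses in (4) gives

$$a\|u_*\|_1+\|\rho_*\|_1=\|\nu\|_1\le2.\tag{9}$$

The following bound involves neither the number of states nor the total mass of the cap.

**Lemma A.1.** *For $u\in\mathcal C$, put $\Gamma=F(u)-F(u_*)$. Then $\Gamma\ge0$ and*

$$\|u-u_*\|_1\le2\Gamma+3\sqrt{\Gamma/a}.$$

*Proof.* By (4), $\nabla F(u_*)=w-\rho_*$. This measure is nonnegative and vanishes wherever $u_*>0$. Expanding the quadratic $F$ gives

$$\Gamma=\sum_{x\in\Omega}\Big(1-\frac{\rho_*(x)}{w(x)}\Big)u(x)+\tfrac12\big\langle u-u_*,(u-u_*)L\big\rangle,\tag{10}$$

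and both terms are nonnegative.

Let $A=\{x:\rho_*(x)>w(x)/2\}$. Outside $A$ we have $u_*=0$, so the first term of (10) gives $\sum_{x\notin A}|u-u_*|\le2\Gamma$.

By (9), $w(A)\le2\|\rho_*\|_1\le4$. Cauchy–Schwarz and the second term of (10) give

$$\sum_{x\in A}|u-u_*|\le\sqrt{w(A)}\,\|u-u_*\|\le2\sqrt{2\Gamma/a}.\qquad∎$$

### A.3 Momentum is stable under fitting errors

**Lemma A.2.** *Consider a cell as in Appendix A.2. As long as its previous fits have $\ell^1$ error at most $\xi$, the next argument of Fit has mass at most $29H$. If all its fits have error at most $\xi$, then*

$$\|\nu R-\phi-\psi R\|_1\le\eta.\tag{11}$$

*Proof.* Put $\theta=\sqrt a$, and define

$$\Psi(u,u')=F(u)-F(u_*)+\tfrac12\|u-(1-\theta)u'-\theta u_*\|^2,\qquad\Psi_k=\Psi(u_k,u_{k-1}).$$

**Exact step.** The quadratic

$$\widetilde F(f)=F(v_k)+\langle\nabla F(v_k),f-v_k\rangle+\tfrac12\|f-v_k\|^2$$

lies between $F(f)$ and $F(f)+\frac{1-a}2\|f-v_k\|^2$. Its minimizer over $\mathcal C$ is the projection of

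$$v_k-\nabla F(v_k)=(1-a)v_kP+\nu-w .$$

Projection onto $\mathcal C$ is pointwise clipping, so this minimizer is $z_{k+1}$. Since $\widetilde F$ is 1-strongly convex, every $f\in\mathcal C$ satisfies

$$F(z_{k+1})+\tfrac12\|z_{k+1}-f\|^2\le F(f)+\tfrac{1-\theta^2}2\|v_k-f\|^2.\tag{12}$$

Take $f=(1-\theta)u_k+\theta u_*$. Write $\Delta=u_k-u_*$ and $g=u_k-(1-\theta)u_{k-1}-\theta u_*$. Strong convexity of $F$ gives

$$F(f)\le(1-\theta)F(u_k)+\theta F(u_*)-\tfrac12\theta^3(1-\theta)\|\Delta\|^2.$$

A direct calculation gives $v_k-f=(g+\theta^2\Delta)/(1+\theta)$. This is a convex combination of $g$ and $\theta\Delta$, so

$$\tfrac{1-\theta^2}2\|v_k-f\|^2\le\tfrac{1-\theta}2\big(\|g\|^2+\theta^3\|\Delta\|^2\big).$$

Substitute both bounds into (12). The terms in $\Delta$ cancel, leaving

$$\Psi(z_{k+1},u_k)\le(1-\theta)\Psi_k .$$

**Fitting error.** At $u\in\mathcal C$, the gradient of $\Psi(\cdot,u_k)$ is $uL+(w-\nu)+(u-f)$. Each of these three terms is bounded pointwise in absolute value by $\kappa w\le Hw$. Hence $\Psi(\cdot,u_k)$ is $3H$-Lipschitz on $\mathcal C$ for the $\ell^1$ norm.

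Since $z_{k+1}\in\mathcal C$, clipping cannot increase the fitting error. Thus $\|u_{k+1}-z_{k+1}\|_1\le\xi$, and

$$\Psi_{k+1}\le(1-\theta)\Psi_k+3H\xi .$$

**Iteration.** By (10), (4) and (9),

$$\Psi_0=\tfrac12\langle u_*,u_*L\rangle+\tfrac a2\|u_*\|^2\le\langle u_*,u_*L\rangle=\langle u_*,\nu-w\rangle\le b\|u_*\|_1\le2H .$$

Using $1/\theta\le H$, we obtain

$$\Psi_k\le2He^{-\theta k}+3H^2\xi\le3H.\tag{13}$$

Lemma A.1 and (9) now give $\|u_k\|_1\le2H+6H+3\sqrt3H\le14H$. The next argument of Fit is at most $2u_kP+\nu$, so its mass is at most $29H$.

**Outputs.** By (8) and (13), $\Psi_K\le\eta^2/(100H)\le a\eta^2/100$. Lemma A.1 gives $\|u_K-u_*\|_1\le\eta/2$. Therefore

$$\|\phi-au_*\|_1\le a\eta/2,\qquad\|\psi-\rho_*\|_1\le(1-a)\eta/2+\xi .$$

Since $R$ does not increase $\ell^1$ norms and $\xi\le\eta/2$, equation (4) implies (11). ∎

### A.4 Assembling the grid: proof of Theorem 3.3

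**The clock.** The variable $T$ counts the failures before the $m$-th success in independent trials with success probability $a$. Its mean is $m(1-a)/a=2t+m$. The event $T<t$ requires $m$ successes among $t+m-1$ trials, whose expected number of successes is at most $m/2$. By Chernoff's bound, it has probability at most $e^{-m/6}\le\varepsilon$.

**Caps.** We have $\nu_{0,0}\le\tilde p=2w_0$. In every other cell,

$$\nu_{i,j}=\phi_{i-1,j}+\psi_{i,j-1}\le iw_j+2w_j=(b+1)w_j,\qquad b=i+1 .$$

**Masses.** Order the fits so that $i+j$ is nondecreasing, and suppose that all fits so far have returned mixtures satisfying (7). We check by induction that the next fit meets the hypotheses of Lemma 3.2.

By (11), a completed cell increases total mass by at most $\eta$. There are $2m^2$ cells, so the inputs on any antidiagonal have total mass at most $1+2m^2\eta\le2$. Lemma A.2 therefore applies to the current cell and gives $\|z\|_1\le29H$. By (7), every stored mixture has an envelope of mass at most $300H$. Hence $\|\bar z\|_1\le1200H\le300H^2$.

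For the last fit of Algorithm 1, $\|\bar z\|_1\le2m\cdot300H\le300H^2$, and (14) below gives $\|z\|_1\le2$.

Now apply Lemma 3.2 and a union bound. With probability at least $1-\varepsilon$, either some fit aborts or all fits satisfy (7). Under Assumption 2.1, all fits satisfy (7) with probability at least $1-2n_F\varepsilon'=1-\varepsilon$.

**Telescoping.** Suppose all fits in the cells satisfy (7). Multiplying (11) by $R^{m-i-1}$ gives

$$\big\|\nu_{i,j}R^{m-i}-\phi_{i,j}R^{m-i-1}-\psi_{i,j}R^{m-i}\big\|_1\le\eta .$$

Sum over the cells. Every output that is passed to another cell cancels, so

$$\Big\|\mu R^m-\sum_j\phi_{m-1,j}-\sum_i\psi_{i,2m-1}R^{m-i}\Big\|_1\le2m^2\eta=\frac\varepsilon4 .$$

Since $\psi_{i,2m-1}\le2^{-2m}\tilde p$, the last sum has mass at most $(m2^{-m})\,2^{\Lambda-m}\le\varepsilon/4$. Hence

$$\Big\|\mu R^m-\sum_j\phi_{m-1,j}\Big\|_1\le\frac\varepsilon2.\tag{14}$$

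By (7), the last fit adds error at most $\xi\le\varepsilon/2$ and has $\|\bar y\|_1\le21$. Taking the positive part does not increase the distance to $\mu R^m$. This proves (ii) and (iii).

**Cost.** There are $3m-1$ antidiagonals, each with $K+1$ successive fits, followed by one final fit. Each fit takes at most $S=O(\log(H/\varepsilon))$ rounds. The total is

$$O(mKS)=O\big(ma^{-1/2}\log^2(H/\varepsilon)\big),$$

which is the stated bound. There are at most $n_FS$ learner calls and $O(n_FSB)$ label queries. This proves (i). ∎

### A.5 Reweighting: proof of Corollary 3.4

Put $\varepsilon_0=\varepsilon/(20M)$. The functional $\delta_M$ is convex, bounded by 1, and $M$-Lipschitz in total variation. It does not increase under $P$, because $\pi P=\pi$. Thus

$$\delta':=\delta_M(\hat q)\le\delta+\varepsilon_0+M\varepsilon_0\le\delta+\varepsilon/10 .$$

Let $s=\lceil4M/\varepsilon^2\rceil$. On the support of $\hat q$, put $Y=\pi/\hat q$ and $Y'=\min(Y,M)$. Under $\hat q$,

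$$\mathbb EY\le1,\qquad\mathbb EY'=1-\delta',\qquad\operatorname{Var}Y'\le M .$$

Apply Jensen's inequality to the other $s-1$ weights. The resampled point equals $x$ with probability at least

$$\hat q(x)\frac{sY(x)}{Y(x)+s-1}\ge\hat q(x)\frac{sY'(x)}{Y'(x)+s-1}\ge\frac{s}{s+M}\min\{\pi(x),M\hat q(x)\}.$$

Its distance from $\pi$ is therefore at most $\delta'+M/s\le\delta+\varepsilon$.

Write $Y=Y'+(Y-Y')$. The sample mean $\overline Y$ then satisfies $\mathbb E|\overline Y-1|\le\sqrt{M/s}+2\delta'$. Finally, $\widehat Z/Z=\overline Y/\|y_+\|_1$, and $\|y_+\|_1$ is within $\varepsilon_0$ of 1. This adds at most $2\varepsilon_0$, for a total of at most $2\delta+\varepsilon$. ∎

## B Lower bounds on the number of rounds

### B.1 Graphs as two-site targets

We hide a graph behind random names, as in Childs et al. (2003). Take a weighted bipartite graph with $V$ vertices. Name its vertices by a uniformly random injection into an alphabet of size $N=300(Q+1)V$. Let $\tilde p(x^1,x^2)$ be the weight of the edge whose left end is named $x^1$ and whose right end is named $x^2$, and zero if there is no such edge.

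A Gibbs update keeps one endpoint of the current edge and chooses an edge at that endpoint in proportion to its weight. We start from a given edge of weight at least 1, so $\mu\le\tilde p$.

Strengthen the oracle so that a query reveals all edges at each vertex it names. Call a name *known* if it belongs to the starting edge or was revealed in an earlier batch. The *restricted* oracle treats all other symbols as naming no vertex.

Given the graph and the restricted history, an unknown symbol names a vertex with probability at most $V/(N-V)$. The queries and the output contain at most $2(Q+1)$ symbols. Except with probability $1/100$, the true and restricted executions therefore agree, and any edge that is output has two known ends. After $k$ restricted batches, every known vertex is within distance $k$ of the starting edge.

It suffices to bound the probability of outputting a point of $G$ for a random instance. Averaging then gives a fixed instance with the same bound.

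### B.2 A hidden path: proof of Theorem 5.1(i)

Let $\ell=\lfloor\sqrt{t\Lambda}/30\rfloor$ and $\vartheta=2^{\Lambda/(2\ell)}$. Take a path with edges $0,\dots,\ell$, give edge $i$ weight $\vartheta^i$, and start at edge 0. Then

$$Z\le(\ell+1)2^{\Lambda/2}\le t\,2^{\Lambda/2}\le2^\Lambda .$$

**The Gibbs run.** The edge index is a lazy birth-and-death chain. Until it reaches $\ell$, its drift is at least $v=(\vartheta-1)/(2(\vartheta+1))$. The inequality $\coth x\le1+1/x$ gives $1/v\le2+12\ell/\Lambda$. The expected time to reach $\ell$ is at most $\ell/v$.

Couple the chain with a stationary copy so that only one copy moves at each step until they meet. The copies cannot cross, so they meet by the time the first reaches $\ell$. For all $s\ge t$,

$$\mathrm{TV}(\mu P^s,\pi)\le\frac{2\ell}{t}+\frac{12\ell^2}{t\Lambda}\le\frac1{10}.$$

Let $G$ be the set of edges with index at least $\ell/2$. The weights increase along the path, so $\pi(G)\ge1/2$ and $\mu P^s(G)\ge2/5$.

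**The algorithm.** After $k\le\sqrt{t\Lambda}/70<\ell/2$ restricted batches, every edge with two known ends has index at most $k$. By Appendix B.1, the output lies in $G$ with probability at most $1/100$.

**The learner.** With histogram fits, all models and training laws of Algorithm 1 are supported on $\Omega$, which has at most $t$ points. The histogram of $9t$ samples has expected total variation error at most $\frac12\sqrt{|\Omega|/(9t)}\le1/6$. Markov's inequality gives Assumption 2.1. ∎

### B.3 A cycle of random layers: proof of Theorem 5.1(ii)

Let $\ell=4\lfloor\sqrt t/8\rfloor$. Arrange $\ell$ layers of $10^4Q^2$ vertices in a cycle. Join consecutive layers by two independent uniform perfect matchings, and weight edges by their multiplicity. The graph is bipartite and $Z=2\cdot10^4\ell Q^2$, so we may take $\Lambda=O(\log(tQ))$. Start at the edge that joins a fixed vertex of layer 0 to layer 1 in the first matching.

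**The Gibbs run.** Give index $i$ to the edges between layers $i$ and $i+1$. For every realization of the graph, the index performs a lazy simple random walk on $\mathbb Z_\ell$. Two copies that move one at a time meet in expected time at most $\ell^2/4$. After $s\ge t$ updates, the index is therefore within total variation $\ell^2/(4s)\le1/16$ of uniform.

Let $G$ be the set of edges with index in $[\ell/4,3\ell/4)$. Then $\pi(G)=1/2$ and $\mu P^s(G)\ge2/5$.

**Reduction to a tree.** Expose the matchings only as the restricted oracle needs them. Besides the starting edge, at most $6Q$ edges are exposed. Each ends at a previously exposed vertex with probability at most $8Q/(10^4Q^2-8Q)$. Except with probability $1/100$, the execution can thus be coupled to one on a 4-regular tree. In this tree, every vertex has two upward and two downward edges, and new vertices receive fresh uniform names. The layer of a vertex is its height modulo $\ell$.

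**Heights are hidden.** When a tree vertex is expanded, two of its three children continue in the direction of arrival, and one reverses it. Their names are exchangeable, so the answer carries no information about which child reverses. Conditionally on the whole transcript, these choices are independent and uniform.

Fix the transcript and a known vertex at distance $j\le k$ from the starting edge, where $k$ is the depth. Let $\zeta_1,\dots,\zeta_j\in\{\pm1\}$ be the height increments along the path to it. Let $\zeta_0$ be the increment along the starting edge toward the first vertex of this path. Then

$$\mathbb E[\zeta_{i+1}\mid\zeta_0,\dots,\zeta_i]=\zeta_i/3 .$$

Hence $\zeta_1+\dots+\zeta_i+(\zeta_i-\zeta_0)/2$ is a martingale that starts at zero and has increments bounded by 2. At $i=j$, it differs from the height of the vertex by at most 2.

An endpoint of an edge of $G$ has absolute height at least $\ell/4$, and $\ell/4-2\ge\sqrt t/10$. By Azuma's inequality and a union bound over at most $6Q$ vertices, some known vertex has such a height with probability at most

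$$12Q\exp\!\Big(-\frac{t}{800k}\Big)\le\frac1{20}.$$

The output therefore lies in $G$ with probability at most $\frac1{100}+\frac1{100}+\frac1{20}<\frac1{10}$. ∎
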